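# A Short Convergence Proof for Voltage Control with Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—Voltage controllers in distribution networks must coordinate over links with little bandwidth. Magnússon, Qu, Fischione, and Li designed a controller in which each of $N$ buses sends two bits per iteration to its neighbors. For the linearized power flow model with feasible operating limits, their main theorem bounds the number of iterations needed to bring the constraint violation down to $\epsilon$. We give a short proof of this theorem by summing one scalar inequality over the constraints and over time. The assumptions and step-sizes are unchanged, and the bound is smaller by a factor of $4\sqrt N$ before rounding. The same inequality proves their second theorem with explicit constants: for strictly feasible limits and suitable step-sizes, the accuracy is eventually maintained forever.

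## I. Introduction

Renewable generation makes the voltages in a distribution network vary quickly, and inverters can compensate by adjusting their reactive power. A broad class of purely local controllers cannot guarantee acceptable voltages [2]. Controllers that exchange real numbers with their neighbors can do so [2], [3]. This raises the question of how little communication is enough.

Magnússon, Qu, Fischione, and Li [1] showed that two bits per bus and iteration suffice in the linearized model. Their VC-LB algorithm builds on [3] and on the quantized gradient methods of [4]. It takes projected gradient steps in the multipliers of the voltage limits, and projected sign steps in the multipliers of the reactive power limits. Their main result [1, Theorem 1] states that a feasible problem is solved to accuracy $\epsilon$ within $O(1/\epsilon^2)$ iterations. A second result [1, Theorem 2] states that, under strict feasibility, suitable step-sizes also maintain the accuracy.

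The only proofs of these theorems that we know are those in [1]; the later papers [5], [6] analyze different controllers. The proof of the main theorem uses three lemmas and two propositions. It introduces an optimality residual and compares it with the constraint violation. It then splits into two cases, according to which block of the residual is large, and concludes by strong duality. The second theorem needs two more lemmas and a long argument by contradiction about the sublevel sets of the residual.

Sign steps have also been studied in general optimization. Without constraints, they are analyzed by summing a smoothness inequality, see [7]. With constraints, they belong to the methods that minimize a linear model over the feasible part of a small ball [8]–[10]. Kovalev [9, Theorem 1] bounds the stationarity residual of such methods through the optimality conditions of the subproblem. Richtárik and Qian [10, Lemma 2.5] compare the step with any other feasible step in the ball. These results do not apply directly to VC-LB, whose gradient steps are not confined to a ball of prescribed radius.

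In this paper, we observe that the two kinds of step in VC-LB satisfy the *same scalar inequality*, Equation (14). Its sum bounds the constraint violation directly. The optimality residual, the projection lemma, the split by block size, and strong duality all become unnecessary. The proof of the main theorem is contained in Sections IV-A and IV-B and uses only elementary linear algebra. Section IV-C derives the second theorem from the same inequality.

Several ingredients come from earlier work. Our potential is the dual function of [1], up to sign and an additive constant. Its relation to a squared primal distance is familiar from dual gradient methods [11]. Proposition 1 is a version of [10, Lemma 2.5] for mixed gradient and sign steps, and the induction in Section IV-C is of the same kind as [10, Lemma 3.6]. The contribution is the common treatment of the two updates, together with the shorter proofs and sharper statements that follow from it.

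### A. Notation

Vector inequalities and the positive part $[\mathbf x]_+$ are taken componentwise. The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^{\mathsf T}\mathbf A\mathbf x$. The largest eigenvalue of a symmetric matrix is $\lambda_{\max}(\cdot)$.

## II. System Model and Problem Formulation

### A. System Model

The setting is that of [1]: a radial network with one feeder and $N$ further buses, described by the linearized branch flow model. The squared voltage magnitudes depend on the adjustable reactive powers $\mathbf q\in\mathbb R^N$ through

$$\mathbf v(\mathbf q)=\mathbf A\mathbf q+\mathbf d. \tag{1}$$

The vector $\mathbf d$ describes the operating condition, and the reactance matrix $\mathbf A$ is symmetric and positive definite. The off-diagonal entries of $\mathbf A^{-1}$ vanish except between neighboring buses, which makes the algorithm distributed. Our results hold for every symmetric positive definite $\mathbf A$.

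### B. Voltage Regulation Problem

The task is to find $\mathbf q\in\mathcal Q=[\mathbf q^{\min},\mathbf q^{\max}]$ with $\mathbf v(\mathbf q)\in\mathcal V=[\mathbf v^{\min},\mathbf v^{\max}]$. We write these $4N$ constraints as $\mathbf g(\mathbf q)\le\mathbf 0$, where

$$\mathbf g(\mathbf q)=\begin{bmatrix}\mathbf v^{\min}-\mathbf v(\mathbf q)\\ \mathbf v(\mathbf q)-\mathbf v^{\max}\\ \mathbf q^{\min}-\mathbf q\\ \mathbf q-\mathbf q^{\max}\end{bmatrix}=\mathbf g(\mathbf 0)-\mathbf C\mathbf q,\qquad \mathbf C=\begin{bmatrix}\mathbf A\\-\mathbf A\\ \mathbf I\\-\mathbf I\end{bmatrix}. \tag{2}$$

**Assumption 1.** Some $\hat{\mathbf q}\in\mathbb R^N$ satisfies $\mathbf g(\hat{\mathbf q})\le\mathbf 0$.

As in [1], accuracy is measured by

$$\mathrm{fes}(\mathbf q)=\mathrm{dist}\big((\mathbf q,\mathbf v(\mathbf q)),\,\mathcal Q\times\mathcal V\big)=\big\|[\mathbf g(\mathbf q)]_+\big\|. \tag{3}$$

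The two expressions agree because a number can violate at most one end of a nonempty interval.

## III. Voltage Control with Limited Communication

### A. Algorithm

The algorithm keeps one multiplier per constraint, collected in $\mathbf z=(\boldsymbol\lambda^{\min},\boldsymbol\lambda^{\max},\boldsymbol\mu^{\min},\boldsymbol\mu^{\max})\in\mathbb R_+^{4N}$. Let $\alpha,\beta>0$ be step-sizes, and put

$$\mathbf P=\mathbf A^{-1}\mathbf C^{\mathsf T}=\begin{bmatrix}\mathbf I&-\mathbf I&\mathbf A^{-1}&-\mathbf A^{-1}\end{bmatrix}.$$

---

**VC-LB Algorithm [1]**

**a) Initialization:** Start from $\mathbf z(0)=\mathbf 0$ and $\mathbf q(0)=\mathbf 0$. Repeat b) and c) for $t=0,1,\dots$

**b) Control:** Inject

$$\mathbf q(t+1)=\mathbf P\mathbf z(t). \tag{4}$$

**c) Update:** With $\mathbf g=\mathbf g(\mathbf q(t+1))$, set

$$z_i(t+1)=\begin{cases}[z_i(t)+\alpha g_i]_+, & i\le 2N,\\ [z_i(t)+\beta\,\mathrm{sign}(g_i)]_+, & i>2N.\end{cases} \tag{5}$$

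---

Only the signs are communicated, two per bus. The value of $\mathrm{sign}(0)$ may be anything in $[-1,1]$.

Equations (4) and (5) are the recursion for which the theorems of [1] are proved, see [1, Eqs. (21), (23)]. The bus-by-bus listing in [1, Eqs. (6)–(9)] is stated there to be equivalent. We therefore read its three discrepancies as misprints: the omitted term $j=i$, the reversed order of the two limits, and $\mathbf b_i(t)$ in place of $\mathbf b_i(t+1)$.

### B. Main Convergence Results

We use the constants $L$ and $Q$ of [1], and one abbreviation $M$:

$$L=2\lambda_{\max}(\mathbf A+\mathbf A^{-1}),\quad Q=\max_i\max\{(q_i^{\min})^2,(q_i^{\max})^2\},\quad M=\tfrac12NQ\lambda_{\max}(\mathbf A). \tag{6}$$

The first theorem is proved in Section IV-B.

**Theorem 1 (Approximate Solution).** *Let Assumption 1 hold, let $\epsilon>0$, and run VC-LB with*

$$\alpha=\frac1L,\qquad \beta=\frac{\epsilon}{4N^{3/2}L}. \tag{7}$$

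*Then $\mathrm{fes}(\mathbf q(T))\le\epsilon$ at some iteration*

$$T\le\left\lceil\frac{4N^{5/2}LQ\lambda_{\max}(\mathbf A)}{\epsilon^2}\right\rceil. \tag{8}$$

This contains [1, Theorem 1], which assumes $\epsilon\le1$ and has $16N^3$ in place of $4N^{5/2}$.

The next theorem, proved in Section IV-C, is [1, Theorem 2] with the step-sizes and the waiting time made explicit.

**Theorem 2 (Sustained Accuracy).** *Suppose the problem is strictly feasible, so that $\mathbf g(\hat{\mathbf q})\le-\sigma\mathbf 1$ for some $\hat{\mathbf q}$ and $\sigma>0$. Given $\epsilon>0$, put $\eta=\epsilon^2/(4L)$ and $R=(M+\eta)/\sigma$. Run VC-LB with*

$$\alpha=\frac1L,\qquad 0<\beta\le\min\left\{R,\ \frac{\eta}{2NLR}\right\}. \tag{9}$$

*Then $\mathrm{fes}(\mathbf q(t))\le\epsilon$ for every $t\ge1+(R/\beta)\ln(1+M/\eta)$.*

As in [1, Corollary 1], tightening the limits gives an exact solution.

**Corollary 1 (Exact Solution).** *Suppose $\mathbf g(\mathbf q)+\rho\mathbf 1\le\mathbf 0$ is feasible for some $\rho>0$. Run VC-LB with $\mathbf g+\rho\mathbf 1$ in place of $\mathbf g$, using the step-sizes (7) with $\epsilon=\rho$. Then $\mathrm{fes}(\mathbf q(T))=0$ for some $T$ that satisfies (8) with $\epsilon=\rho$.*

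*Proof:* Tightening does not increase $Q$. Theorem 1 therefore gives such a $T$ with $\|[\mathbf g(\mathbf q(T))+\rho\mathbf 1]_+\|\le\rho$, which forces $\mathbf g(\mathbf q(T))\le\mathbf 0$. ∎

The appendices contain two supplements that are not needed for these results. Appendix A covers the other step-sizes mentioned in a footnote to [1, Theorem 1]. Appendix B shows that accuracy can be sustained under Assumption 1 alone, without explicit constants.

## IV. Convergence Analysis

We define a potential in Section IV-A and use it to prove the two theorems in Sections IV-B and IV-C.

### A. Preliminaries: A Quadratic Potential

Fix a feasible point $\hat{\mathbf q}$, let $\mathbf s=-\mathbf g(\hat{\mathbf q})\ge\mathbf 0$ be its slack, and define

$$W(\mathbf z)=\tfrac12\|\mathbf P\mathbf z-\hat{\mathbf q}\|_{\mathbf A}^2+\mathbf s^{\mathsf T}\mathbf z. \tag{10}$$

Since $\mathbf s\ge\mathbf 0$ and $\|\hat{\mathbf q}\|^2\le NQ$,

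$$W(\mathbf z)\ge0\ \text{ for all }\mathbf z\ge\mathbf 0,\qquad W(\mathbf 0)\le M. \tag{11}$$

The function $W$ is a convex quadratic. By $\mathbf P^{\mathsf T}\mathbf A=\mathbf C$ and (2), its gradient is

$$\nabla W(\mathbf z)=\mathbf C(\mathbf P\mathbf z-\hat{\mathbf q})-\mathbf g(\hat{\mathbf q})=-\mathbf g(\mathbf P\mathbf z).$$

Its Hessian is $\mathbf C\mathbf A^{-1}\mathbf C^{\mathsf T}=\mathbf X\mathbf X^{\mathsf T}$, where $\mathbf X=\mathbf C\mathbf A^{-1/2}$. This matrix has the same norm as $\mathbf X^{\mathsf T}\mathbf X=2(\mathbf A+\mathbf A^{-1})$, namely $L$. Hence, for all $\mathbf z$ and $\mathbf u$, and with $\mathbf g=\mathbf g(\mathbf P\mathbf z)$,

$$W(\mathbf z+\mathbf u)\le W(\mathbf z)-\sum_{i=1}^{4N}\Big(g_iu_i-\frac L2u_i^2\Big). \tag{12}$$

### B. Proof of Theorem 1

We compare one iteration with an arbitrary small move of the multipliers.

**Proposition 1.** *Let $\alpha=1/L$ and $\beta>0$. Write $\mathbf z=\mathbf z(t)$ and $\mathbf g=\mathbf g(\mathbf q(t+1))$. If $\mathbf z+\mathbf u\ge\mathbf 0$ and $\|\mathbf u\|_\infty\le\beta$, then*

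$$W(\mathbf z(t+1))\le W(\mathbf z(t))-\mathbf g^{\mathsf T}\mathbf u+2NL\beta^2. \tag{13}$$

*Proof:* Let $\boldsymbol\Delta=\mathbf z(t+1)-\mathbf z$. We claim that every coordinate satisfies

$$g_i\Delta_i-\frac L2\Delta_i^2\ \ge\ g_iu_i-\frac L2\beta^2. \tag{14}$$

- A gradient step is $\Delta_i=\max\{-z_i,\,g_i/L\}$. It maximizes $g_ix-\frac L2x^2$ over $x\ge-z_i$. Compare with $x=u_i$ and use $u_i^2\le\beta^2$.
- A sign step is $\Delta_i=\max\{-z_i,\,\beta\,\mathrm{sign}(g_i)\}$. It maximizes $g_ix$ over $x\ge-z_i$, $|x|\le\beta$. Compare with $x=u_i$ and use $\Delta_i^2\le\beta^2$.

Now sum (14) over the $4N$ coordinates and apply (12) to $\boldsymbol\Delta$. ∎

To prove Theorem 1, take $u_i=\beta$ where $g_i>0$, and $u_i=0$ elsewhere. By (3), $\mathbf g^{\mathsf T}\mathbf u=\beta\|[\mathbf g]_+\|_1\ge\beta\,\mathrm{fes}(\mathbf q(t+1))$. Sum (13) over $t=0,\dots,K-1$ and use (11). For every $K\ge1$, this gives

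$$\frac1K\sum_{t=1}^K\mathrm{fes}(\mathbf q(t))\ \le\ \frac{M}{\beta K}+2NL\beta. \tag{15}$$

Take $\beta$ from (7) and $K=\lceil2M/(\beta\epsilon)\rceil$, which is the right side of (8). If $K\ge1$, both terms on the right of (15) are at most $\epsilon/2$, so $\mathrm{fes}(\mathbf q(T))\le\epsilon$ for some $T\le K$. If $K=0$, then $Q=0$, and $\mathbf q(0)=\mathbf 0=\hat{\mathbf q}$ is already feasible. ∎

### C. Proof of Theorem 2

Define $W$ using the strictly feasible point, and let

$$W^\star=\inf_{\mathbf y\ge\mathbf 0}W(\mathbf y),\qquad \mathcal S=\{\mathbf y\ge\mathbf 0: W(\mathbf y)\le M+\eta\}.$$

By (10), $W(\mathbf y)\ge\sigma\|\mathbf y\|_1$ for $\mathbf y\ge\mathbf 0$, so $\mathcal S\subseteq[0,R]^{4N}$. Thus $\mathcal S$ is compact. It contains $\mathbf 0$ by (11), and hence a point $\mathbf z^\star$ with $W(\mathbf z^\star)=W^\star\in[0,M]$.

Put $\theta=\beta/R$. By (9), $\theta\le1$ and $2NL\beta^2\le\theta\eta$. If $\mathbf z(t)\in\mathcal S$, then $\mathbf u=\theta(\mathbf z^\star-\mathbf z(t))$ is allowed in Proposition 1. Convexity of $W$ gives $\mathbf g^{\mathsf T}\mathbf u\ge\theta\,(W(\mathbf z(t))-W^\star)$, so

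$$W(\mathbf z(t+1))\le(1-\theta)\,W(\mathbf z(t))+\theta\,(W^\star+\eta). \tag{16}$$

The right side is at most $M+\eta$, so $\mathbf z(t+1)\in\mathcal S$. By induction, (16) holds for all $t$. Iterating it gives

$$W(\mathbf z(t))-W^\star\le\eta+Me^{-\theta t}\le2\eta\qquad\text{for }t\ge\theta^{-1}\ln(1+M/\eta).$$

Finally, apply (12) at $\mathbf z(t)$ with $\mathbf u=[\mathbf g]_+/L$. Since $W(\mathbf z(t)+\mathbf u)\ge W^\star$, for the same $t$ we obtain

$$\mathrm{fes}(\mathbf q(t+1))^2=\|[\mathbf g]_+\|^2\le2L\,\big(W(\mathbf z(t))-W^\star\big)\le4L\eta=\epsilon^2.$$

This proves the theorem. ∎

## V. Conclusion

Both convergence theorems for VC-LB follow from Proposition 1. Comparing an iteration with a move that raises the multipliers of the violated constraints gives the iteration bound. Comparing it with a move toward a minimizer of the potential shows that the accuracy persists. As in [1], the analysis concerns the linearized model at a fixed operating condition. It does not cover nonlinear power flows or the variant VC-LB-P of [1], which clips the injections to their limits.

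## Appendix A: Other Step-Sizes

**Proposition 2.** *Let Assumption 1 hold, and let $\epsilon,\beta>0$ and $0<\alpha<2/L$. Put $c=\alpha(1-L\alpha/2)$, and suppose that*

$$\delta=\min\{c\epsilon^2/2,\ \beta\epsilon/\sqrt2\}-NL\beta^2>0.$$

*Then $\mathrm{fes}(\mathbf q(T))\le\epsilon$ for some $T\le K=\lceil(W(\mathbf 0)-W^\star)/\delta\rceil$.*

*Proof:* A gradient step $\Delta_i$ lies between $0$ and $\alpha g_i$, and equals $\alpha g_i$ when $g_i\ge0$. Hence

$$g_i\Delta_i-\tfrac L2\Delta_i^2\ge\big(\tfrac1\alpha-\tfrac L2\big)\Delta_i^2\ge c\,[g_i]_+^2.$$

For a sign step, (14) bounds the same expression below by $\beta[g_i]_+-L\beta^2/2$.

If $\|[\mathbf g]_+\|>\epsilon$, then one of the two blocks of $[\mathbf g]_+$ has norm above $\epsilon/\sqrt2$. By (12), $W$ then falls by more than $\delta$. This cannot happen in all of the first $\max\{K,1\}$ iterations. The claim follows, using $\mathbf q(1)=\mathbf q(0)$ when $K=0$. ∎

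This implies the bound in [1, Eq. (28)] on the time to reach $\mathrm{fes}\le\epsilon$. Indeed, the dual function $D$ of [1] has gradient $\mathbf g(\mathbf P\mathbf z)=-\nabla W(\mathbf z)$, so $W(\mathbf 0)-W^\star=D^\star-D(\mathbf 0)$. The constant in [1, Eq. (27)] is our $\delta$ with $2\sqrt N$ in place of $\sqrt2$, and so is no larger.

## Appendix B: Sustained Accuracy without Strict Feasibility

We use Hoffman's bound [12] in the following form. For every matrix $\mathbf H$ there is a constant $\kappa$ such that, for all $\mathbf y,\mathbf z\ge\mathbf 0$, some $\mathbf y'\ge\mathbf 0$ satisfies

$$\mathbf H\mathbf y'=\mathbf H\mathbf y\qquad\text{and}\qquad\|\mathbf y'-\mathbf z\|\le\kappa\,\|\mathbf H\mathbf y-\mathbf H\mathbf z\|.$$

**Proposition 3.** *Let Assumption 1 hold, let $\epsilon>0$, and take $\alpha=1/L$. For every sufficiently small $\beta>0$ there is a $T$ such that $\mathrm{fes}(\mathbf q(t))\le\epsilon$ for all $t\ge T$.*

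*Proof:* Define $W$ using any feasible point, and take $\eta$, $W^\star$, and $\mathcal S$ as in Theorem 2 and its proof. The value $W(\mathbf z)$ depends only on $\mathbf H\mathbf z=(\mathbf P\mathbf z,\mathbf s^{\mathsf T}\mathbf z)$. This vector is bounded on $\mathcal S$, because both terms in (10) are nonnegative there.

By Hoffman's bound, there is an $R>0$ with the following property: for all $\mathbf y,\mathbf z\in\mathcal S$, some $\mathbf y'\ge\mathbf 0$ has $W(\mathbf y')=W(\mathbf y)$ and $\|\mathbf y'-\mathbf z\|_\infty\le R$. Choose $\beta$ as in (9) with this $R$, and let $\theta=\beta/R$.

If $\mathbf z=\mathbf z(t)\in\mathcal S$, Proposition 1 with $\mathbf u=\theta(\mathbf y'-\mathbf z)$ and convexity give (16) with $W(\mathbf y)$ in place of $W^\star$. Taking the infimum over $\mathbf y\in\mathcal S$ gives (16) itself. The rest of Section IV-C applies unchanged. ∎
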